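# Determinacy of Multilabel Credal Classifiers with Independent Evidence

Claude

*Autonomous unpublished manuscript*

**Abstract**

A multilabel credal classifier leaves a label undecided when two optimal sequences disagree on it. We ask when the expected fraction of undecided labels can be kept small without letting the training set grow with the number $q$ of labels. The evidence about different labels is assumed independent and not too concentrated, and the imprecision $\varepsilon$ is measured in log-odds. For attractive pairwise models, which include all trees, we bound this fraction on every topology through the value of a convex program. Within a factor $O(\sqrt{\log q})$, the same value is the largest average spread of the evidence under which every label can remain undecided. With Gaussian evidence and bounded treewidth, degree and interaction strength, the fraction is $O(\varepsilon)$ for attractive models, as it is for independent labels. Without attractiveness it is at most a power of $\varepsilon$, but the exponent can be arbitrarily small. The star topology of the multilabel naive credal classifier can require a sample of order $\sqrt q$.

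*Keywords:* Credal classification, multilabel classification, determinacy, imprecise Dirichlet model, random field Ising model.

## 1. Introduction

A *credal classifier* works with a set of probability models and returns every answer that this set cannot rule out [21]. The set is often learned by the *imprecise Dirichlet model* (IDM) [18]. Such a classifier is useful only if it usually rules out most answers, that is, if it is sufficiently *determinate*.

In *multilabel classification* an answer is a sequence of $q$ Boolean labels. The multilabel naive credal classifier (MNCC) of Antonucci and Corani [4] summarises its optimal sequences label by label. A label is *indeterminate* if two optimal sequences disagree on it. Those authors observed that fully determinate outputs become rare as $q$ grows. They explained this by the $2^{q-1}$ sequences that compete to support each state of a label.

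Fully determinate outputs become rare even for independent labels, so the informative quantity is the *fraction* of indeterminate labels. If the counting explanation governed this fraction, modelling dependence would make credal classifiers useless for large $q$.

Earlier work gives algorithms for the maximal sequences of hidden Markov models, with experiments on their number [11], for the robustness of a single most probable configuration [10], and for cautious prediction under the Hamming loss [7]. Isolation arguments [5, 16] show that a random optimum is stable, but only against perturbations that shrink with $q$. We know of no guarantee, uniform in $q$, for credal classifiers with dependent labels.

We give such guarantees when the evidence about different labels is independent. Let $\varepsilon$ be the imprecision in log-odds. For the IDM with equivalent sample size $s$, it is proportional to $s/N$ when all counts are proportional to the sample size $N$.

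- For attractive models on **any topology**, a convex program bounds the expected fraction of indeterminate labels (Theorem 1). It also locates the threshold of complete indeterminacy within a factor $O(\sqrt{\log q})$ (Theorem 2). With bounded degrees, couplings and evidence densities, the fraction vanishes with $\varepsilon$, uniformly in $q$, on every recurrent family of graphs.
- With Gaussian evidence and bounded treewidth, degree and strength, attractive models have the **optimal rate** $O(\varepsilon)$ (Theorem 3). This covers trees with dependencies of either sign.
- Under the same bounds, general dependencies give a rate $O(\varepsilon^{\alpha})$, and **no exponent $\alpha>0$ is valid for all such bounds** (Theorem 4).
- The star used in [4] can leave **every** label indeterminate when $N\ll s\sqrt q$ (Proposition 3).

The closest mathematical results concern the random field Ising model, whose ground state is the most probable sequence of an attractive model. Imry and Ma [15] proposed to compare the fluctuation of the field in a region with the cost of its boundary. Aizenman and Wehr [3] made this rigorous on lattices of dimension at most two. For the square lattice with i.i.d. Gaussian fields, polynomial [2] and exponential [1, 13] decay of boundary influence are known, and these are stronger than what Theorem 1 gives there. Dario, Harel and Peled [9] treat general inhomogeneous systems on that lattice, with a doubly logarithmic rate.

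Theorem 1 builds on the Imry–Ma comparison but needs no lattice, symmetry or identical distributions. Recurrence plays an analogous role for continuous symmetries without disorder [8].

Sections 2 and 3 set up the model. Section 4 deals with arbitrary topologies and Section 5 with bounded treewidth. The star is analysed in Section 6 and open problems are listed in Section 7. The longer proofs are collected in the appendix.

## 2. Preliminaries

Let $V$ be the set of labels, $q:=|V|$, and let $G=(V,E)$ be an undirected graph, the *topology*. Given the observed features $\boldsymbol f$, a reference model assigns to $x\in\{0,1\}^V$ a log-probability equal, up to a constant, to the *score*

$$S_h(x):=\sum_v h_vx_v+W(x).\tag{1}$$

The vector $h$ is the *evidence*. It collects the log-likelihood ratios of the features and any other term involving a single label. The *interaction* $W$ is a sum of functions of cliques of $G$ and does not depend on $\boldsymbol f$. Its *strength* is the largest change in $W$ caused by flipping one label.

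The model is *attractive* if

$$W(x)=-\sum_{uv\in E}J_{uv}|x_u-x_v|,\qquad J_{uv}\ge0 .$$

Every model on a forest can be written in this way. Indeed, any function of two labels is a multiple of $|x_u-x_v|$ plus an affine term. The signs can then be corrected by renaming states, starting from the roots.

A sequence $x$ is *maximal* for a credal set if no $y$ satisfies $P(y,\boldsymbol f)>P(x,\boldsymbol f)$ for all its members $P$. A label is *indeterminate* if it takes both values among the maximal sequences.

Given positive numbers $\varepsilon=(\varepsilon_v)_{v\in V}$, the credal set has *imprecision* $\varepsilon$ if, for all $P,x,y$,

$$\left|\log\frac{P(x,\boldsymbol f)}{P(y,\boldsymbol f)}-\big(S_h(x)-S_h(y)\big)\right|\le\sum_v\varepsilon_v|x_v-y_v| .\tag{2}$$

We write $\bar\varepsilon$ for the mean of the $\varepsilon_v$ and $\varepsilon_{\max}$ for the largest. By Eq. (2), each maximal $x$ is *$\varepsilon$-optimal*, meaning that

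$$S_h(y)-S_h(x)\le\sum_v\varepsilon_v|x_v-y_v|\quad\text{for all }y.\tag{3}$$

The *box model* consists of all scores $S_{h'}$ with $|h'_v-h_v|\le\varepsilon_v$ for every $v$. Eq. (3) says that $x$ maximises $S_{h'}$ for $h'_v=h_v+\varepsilon_v(2x_v-1)$. The maximal sequences of the box model are therefore exactly the $\varepsilon$-optimal ones, and the box is the worst case for a given imprecision.

## 3. IDM Imprecision and Random Evidence

Consider a Bayesian network in which each label has at most one parent label and has $m\ge1$ feature children. The MNCC is the case of a star. We take relative frequencies as the reference model.

**Proposition 1.** *If every cell of every table has count at least $n_0>0$, then both the global and the local IDM have imprecision*

$$\varepsilon_v=\frac{2s\,(m+1+\deg v)}{n_0},\qquad\text{so that}\qquad\bar\varepsilon\le\frac{2s\,(m+3)}{n_0}.$$

*Proof.* The prior adds between $0$ and $s$ to the numerator and to the denominator of a relative frequency. Its logarithm thus changes by at most $s/n_0$. Factors involving no label on which $x$ and $y$ differ cancel in Eq. (2), and label $v$ occurs in at most $m+1+\deg v$ factors. □

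Conversely, the local IDM contains the box with $\varepsilon_v=\log(1+s/N)$, because it can multiply the likelihood of a feature under either state by any factor in $[N/(N+s),1]$.

Some assumption about the test instance is needed, since tied sequences remain maximal for every $N$. We treat the evidence as random, as in smoothed analysis [5].

**Definition 1.** The evidence is *$(\sigma_v,\eta)$-spread* if the $h_v$ are independent and

$$\Pr(h_v\in I)\le |I|/\sigma_v+\eta$$

for every closed interval $I$, with no condition when $\sigma_v=0$. It is *Gaussian* if $h_v=a_v+\sigma Z_v$, with arbitrary means $a_v$ and independent standard normal $Z_v$.

The term $\eta$ accommodates discrete features. Suppose that $h_v$ is a sum of $m$ independent terms, each within $\beta$ of its mean, with total variance $\sigma^2$. The Berry–Esseen theorem then gives $\sigma_v=\sigma$ and $\eta=2\beta/\sigma$, which is typically of order $m^{-1/2}$.

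Our upper bounds do not depend on the means. It is therefore enough that Definition 1 holds conditionally, for instance on the true labels and on the features they share. Each label does need some evidence of its own. If all features are exact replicas, as in the experiments of [4], the results apply only after independent noise is added to the log-odds.

Let $p_v$ be the probability that label $v$ is indeterminate. The quantity we study is

$$\operatorname{Ind}:=\frac1q\sum_vp_v .$$

## 4. Attractive Models with Arbitrary Topology

### 4.1. Bounding the Indeterminacy

In an attractive model, two sequences delimit all the maximal ones. This is a standard consequence of supermodularity [17], and both can be computed by minimum cuts [14].

**Proposition 2.** *In an attractive model, $S_{h+\varepsilon}$ has a largest maximiser $x^+$ and $S_{h-\varepsilon}$ has a smallest maximiser $x^-$. Both are $\varepsilon$-optimal, and every $\varepsilon$-optimal $x$ satisfies $x^-\le x\le x^+$.*

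To bound their distance, assign to each label a vector $\Phi_v\in\mathbb R^V$ whose own coordinate equals one. With $\|\cdot\|$ the Euclidean norm, define

$$\Gamma:=\frac1q\ \min_{\Phi:\ \Phi_v(v)=1\ \forall v}\left\{\sum_v\varepsilon_v\|\Phi_v\|+\sum_{uv\in E}J_{uv}\|\Phi_u-\Phi_v\|\right\}.\tag{4}$$

This is a second-order cone program of polynomial size. It can be solved after training, before any test instance is seen.

**Theorem 1.** *Consider an attractive model on any topology and any credal set with imprecision $\varepsilon$. If the evidence is $(\sigma_v,\eta)$-spread, then*

$$\frac1q\sum_v\sigma_v\,(p_v-\eta)_+^2\le16\,\Gamma .$$

*In particular, $\operatorname{Ind}\le\eta+4\sqrt{\Gamma/\sigma}$ when all $\sigma_v$ equal $\sigma$. If the evidence is Gaussian, then $\operatorname{Ind}\le2\Gamma/\sigma$.*

The next result is a converse, valid for each topology separately.

**Theorem 2.** *Consider the box model with an attractive interaction and $q\ge2$. Let $\sigma^*$ be the supremum of $\frac1q\sum_v\sigma_v$ over all $(\sigma_v,0)$-spread evidence for which, with probability at least $1/2$, every label is indeterminate. Then*

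$$\Gamma\sqrt{\frac{2}{\log(2q^3)}}\ \le\ \sigma^*\ \le\ 64\,\Gamma .$$

### 4.2. Trees and Recurrent Topologies

Any feasible $\Phi$ in Eq. (4) gives a guarantee. Setting all coordinates to one shows that $\Gamma\le\bar\varepsilon\sqrt q$ on every topology. Better choices remove the dependence on $q$. Below, degrees are at most $\Delta\ge2$ and couplings are at most $J$.

**Corollary 1.** *On every forest, $\Gamma\le\bar\varepsilon+4\big(\bar\varepsilon J\sqrt\Delta\big)^{1/2}$.*

Fix $m$, $J$, $\sigma$ and $\delta>0$. By Proposition 1 and Theorem 1, counts of order $s\sqrt\Delta$ ensure $\operatorname{Ind}\le\eta+\delta$ on every tree, whatever the number of labels. Section 6 shows that the order $\sqrt\Delta$ cannot be improved.

For a general graph, let

$$\kappa_w(n):=\min\Big\{\sum_{uv\in E}(\phi_u-\phi_v)^2:\ \phi_w=1,\ \phi_v=0\text{ if }\operatorname{dist}(v,w)\ge n\Big\}.$$

This is the effective conductance from $w$ to distance $n$. Let $\bar\kappa(n)$ be its average over $w$. We call a family of graphs *recurrent* if $\bar\kappa(n)\to0$ as $n\to\infty$, uniformly over the family. Examples are the graphs of at most quadratic volume growth and, by [6], the planar graphs of bounded degree.

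**Corollary 2.** *For every $n\ge1$, $\Gamma\le\bar\varepsilon\,\Delta^{n/2}+J\sqrt{\Delta\,\bar\kappa(n)}$. Hence, for fixed $\Delta$, $J$ and $\sigma>0$, attractive models on a recurrent family with $(\sigma,0)$-spread evidence satisfy $\operatorname{Ind}\to0$ as $\bar\varepsilon\to0$, uniformly in $q$.*

## 5. Models of Bounded Treewidth

### 5.1. The Optimal Rate

With independent labels and centred Gaussian evidence, the box model has $p_v=\Pr(|h_v|\le\varepsilon_v)$. No general rate better than linear in $\varepsilon$ is therefore possible. On a tree, Theorem 1 gives only a square root, and a branching tree can indeed amplify a small bias on its way to the root. The next theorem shows that this affects too few labels to change the rate.

**Theorem 3.** *Consider an attractive model, or any model on a forest, with Gaussian evidence. Suppose that the treewidth is at most $k$, the degrees are at most $\Delta$ and the strength is at most $\Lambda\sigma$. Then every credal set with imprecision $\varepsilon$ satisfies*

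$$\operatorname{Ind}\le C\,\varepsilon_{\max}/\sigma,$$

*where $C$ depends only on $k$, $\Delta$ and $\Lambda$.*

For such a tree learned by the IDM, this gives $\operatorname{Ind}=O\big(sm/(\sigma n_0)\big)$ for all $q$. The guarantee matches that of binary relevance up to a constant factor.

### 5.2. General Dependencies

When a label has several parents, the model need not be attractive. Determinacy is still uniform in $q$, but it can be much more expensive.

**Theorem 4.** *Let the evidence be Gaussian with $\sigma=1$, and let $\varepsilon_v=\varepsilon\in(0,1]$ for all $v$.*

*(a) For all $k,\Delta,\Lambda$ there are $C,\alpha>0$ with the following property. Every model with treewidth at most $k$, degrees at most $\Delta$ and strength at most $\Lambda$ satisfies $\operatorname{Ind}\le C\varepsilon^\alpha$.*

*(b) For every $\gamma\in(0,1]$ there are $k,\Delta,\Lambda$ such that, for every $\varepsilon$, some box model within these bounds has $\operatorname{Ind}\ge2^{-25}\varepsilon^\gamma$.*

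Thus an imprecision of order $\delta$ suffices for $\operatorname{Ind}\le\delta$ in Theorem 3, whereas general dependencies can require an arbitrarily high power of $\delta$. The models in (b) are trees of small error-correcting codes. We analyse them by the min-sum recursion of coding theory [19].

## 6. A Demonstrative Example

Consider the MNCC under the global IDM, with superclass $C_1$ and $N\ge2s$. Let $n(c_1)=N/2$ for both states. For each subclass, let $n(c_1,c_i)$ be $3N/8$ if $c_i=c_1$ and $N/8$ otherwise. Let $\ell_v$ be the log-likelihood ratio of the features of label $v$ under the relative frequencies.

**Proposition 3.** *If the $\ell_v$ are independent, centred and bounded by one in absolute value, then all labels are indeterminate with probability at least $1-16N^2/(s^2q)$.*

*Proof.* Take the prior concentrated on the sequence $\mathbf 1$, with features distributed according to their conditional relative frequencies. It leaves the feature tables unchanged. Each subclass has odds at least $3>e$ of agreeing with the superclass before its features are seen. The most probable sequence is therefore $\mathbf 0$ or $\mathbf 1$. With $u:=s/N\le1/2$,

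$$\log\frac{P(\mathbf 1,\boldsymbol f)}{P(\mathbf 0,\boldsymbol f)}=\sum_v\ell_v+\log(1+2u)+(q-1)\log\frac{1+8u/3}{1+2u}\ \ge\ \sum_v\ell_v+\frac{qu}4 .$$

If $|\sum_v\ell_v|<qu/4$, then $\mathbf 1$ is the unique most probable sequence for this prior and for nearby strictly positive ones. Hence it is maximal, and by symmetry so is $\mathbf 0$. Chebyshev's inequality completes the proof. □

On the star, then, $N$ must be at least of order $s\sqrt q$. This matches the bound $\Gamma\le\bar\varepsilon\sqrt q$, as well as Corollary 1 with $\Delta=q-1$. If the same tables are arranged along a chain, Corollary 1 gives a guarantee independent of $q$.

Bounded degree alone is not enough. Take a bounded-degree expander in which every set $A$ with $|A|\le q/2$ has at least $|A|$ outgoing edges. Let $J_{uv}=2$ and $\varepsilon_v=\varepsilon\le1$, and let the $h_v$ be independent and uniform on $[-1,1]$. For every score in the box, switching the minority labels to the majority state does not decrease the score. Both constant sequences are therefore maximal when $|\sum_vh_v|\le\varepsilon q$. This has probability at least $1-1/(\varepsilon^2q)$.

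## 7. Conclusions

With independent evidence, the exponential number of sequences does not by itself make a multilabel credal classifier indeterminate. What matters is the topology and the kind of dependence. Trees of bounded degree and strength need no more data as labels are added, while hubs and expanders can. This is a reason to limit degrees, or to monitor $\Gamma$, when the structure is learned.

Several questions remain. The constant in Theorem 3 is not optimised, and we do not know whether the linear rate extends to all attractive planar models of bounded degree and strength. Theorem 2 leaves a logarithmic gap. The non-attractive case on a grid is closely related to the uniqueness conjecture of [9]. Finally, our lower bounds are worst-case constructions, and how often real data come close to them is an empirical matter.

## References

[1] M. Aizenman, M. Harel, and R. Peled. Exponential decay of correlations in the 2D random field Ising model. *Journal of Statistical Physics*, 180:304–331, 2020.

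[2] M. Aizenman and R. Peled. A power-law upper bound on the correlations in the 2D random field Ising model. *Communications in Mathematical Physics*, 372:865–892, 2019.

[3] M. Aizenman and J. Wehr. Rounding effects of quenched randomness on first-order phase transitions. *Communications in Mathematical Physics*, 130:489–528, 1990.

[4] A. Antonucci and G. Corani. The multilabel naive credal classifier. *International Journal of Approximate Reasoning*, 83:320–336, 2017.

[5] R. Beier and B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM Journal on Computing*, 35(4):855–881, 2006.

[6] I. Benjamini and O. Schramm. Recurrence of distributional limits of finite planar graphs. *Electronic Journal of Probability*, 6(23):1–13, 2001.

[7] Y.C. Carranza Alarcón and S. Destercke. Skeptical binary inferences in multi-label problems with sets of probabilities. arXiv:2205.00662, 2022.

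[8] D. Cassi. Local vs average behavior on inhomogeneous structures: recurrence on the average and a further extension of Mermin-Wagner theorem on graphs. *Physical Review Letters*, 76(16):2941–2944, 1996.

[9] P. Dario, M. Harel, and R. Peled. Quantitative disorder effects in low-dimensional spin systems. arXiv:2101.01711, 2021.

[10] J. De Bock, C.P. de Campos, and A. Antonucci. Global sensitivity analysis for MAP inference in graphical models. In *Advances in Neural Information Processing Systems 27*, pages 2690–2698, 2014.

[11] J. De Bock and G. de Cooman. An efficient algorithm for estimating state sequences in imprecise hidden Markov models. *Journal of Artificial Intelligence Research*, 50:189–233, 2014.

[12] G. Ding and B. Oporowski. Some results on tree decomposition of graphs. *Journal of Graph Theory*, 20(4):481–499, 1995.

[13] J. Ding and J. Xia. Exponential decay of correlations in the two-dimensional random field Ising model. *Inventiones Mathematicae*, 224:999–1045, 2021.

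[14] D.M. Greig, B.T. Porteous, and A.H. Seheult. Exact maximum a posteriori estimation for binary images. *Journal of the Royal Statistical Society: Series B*, 51(2):271–279, 1989.

[15] Y. Imry and S.-K. Ma. Random-field instability of the ordered state of continuous symmetry. *Physical Review Letters*, 35:1399–1401, 1975.

[16] K. Mulmuley, U.V. Vazirani, and V.V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica*, 7(1):105–113, 1987.

[17] D.M. Topkis. Minimizing a submodular function on a lattice. *Operations Research*, 26(2):305–321, 1978.

[18] P. Walley. Inferences from multinomial data: learning about a bag of marbles. *Journal of the Royal Statistical Society: Series B*, 58:3–34, 1996.

[19] N. Wiberg. *Codes and Decoding on General Graphs*. PhD thesis, Linköping University, 1996.

[20] D.R. Wood. On tree-partition-width. *European Journal of Combinatorics*, 30(5):1245–1253, 2009.

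[21] M. Zaffalon. Statistical inference of the naive credal classifier. In *Proceedings of the Second International Symposium on Imprecise Probabilities and Their Applications*, pages 384–393, 2001.

## Appendix A. Proofs

By Section 2, it suffices to prove the upper bounds for the box model. We write $\vee$ and $\wedge$ for the coordinatewise maximum and minimum.

**Proof of Proposition 2.** Attractive scores are supermodular:

$$S_h(x\vee y)+S_h(x\wedge y)\ge S_h(x)+S_h(y).\tag{A.1}$$

Maximisers are thus closed under $\vee$ and $\wedge$, so $x^\pm$ exist. Any maximiser of $S_{h\pm\varepsilon}$ satisfies Eq. (3).

If $x$ is $\varepsilon$-optimal, Eq. (3) gives $S_{h+\varepsilon}(x)\ge S_{h+\varepsilon}(x\wedge x^+)$. By Eq. (A.1), $x\vee x^+$ then maximises $S_{h+\varepsilon}$, whence $x\le x^+$. The other inequality is symmetric. □

Theorem 1 needs one preparatory result. For $\phi\in\mathbb R^V$ define a localised score and a set of weights:

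$$S_h^\phi(x):=\sum_v\phi_vh_vx_v-\sum_{uv\in E}J_{uv}\frac{\phi_u+\phi_v}2|x_u-x_v|,$$

$$\omega_v(\phi):=\varepsilon_v|\phi_v|+\frac12\sum_{u:\,uv\in E}J_{uv}|\phi_u-\phi_v| .$$

For vector-valued $\Phi$, define $\omega_v(\Phi)$ in the same way with norms. The objective in Eq. (4) is then $\sum_v\omega_v(\Phi)$.

**Proposition 4.** *If $x$ and $y$ are $\varepsilon$-optimal in an attractive model, then for all $\phi$,*

$$|S_h^\phi(x)-S_h^\phi(y)|\le\sum_v\omega_v(\phi)\,|x_v-y_v| .$$

*Proof.* First let $\phi$ be the indicator of a set $A$. Let $z$ equal $x$ on $A$ and $y$ elsewhere. By Eq. (3),

$$S_h(z)-S_h(y)\le\sum_{v\in A}\varepsilon_v|x_v-y_v|.$$

The difference between $S^\phi_h(x)-S^\phi_h(y)$ and $S_h(z)-S_h(y)$ is a sum over the edges $uv$ with $u\in A$ and $v\notin A$. By the triangle inequality, its terms satisfy

$$J_{uv}\Big(|x_u-y_v|-\tfrac12|x_u-x_v|-\tfrac12|y_u-y_v|\Big)\le\tfrac12J_{uv}\big(|x_u-y_u|+|x_v-y_v|\big).$$

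Exchanging $x$ and $y$ completes this case.

A general $\phi$ equals $\int_0^\infty(1_{\{\phi>t\}}-1_{\{\phi<-t\}})\,dt$. The claim follows because $S_h^\phi$ is linear in $\phi$ and

$$\omega_v(\phi)=\int_0^\infty\big(\omega_v(1_{\{\phi>t\}})+\omega_v(1_{\{\phi<-t\}})\big)\,dt.\qquad\square$$

**Proof of Theorem 1.** For each $w$, let $\zeta_w$ be a nondecreasing function of $h_w$ with mean zero and variance at most one, to be chosen later. Put

$$Q^\phi:=S_h^\phi(x^+)-S_h^\phi(x^-).$$

By Proposition 4, $|Q^\phi|\le\sum_v\omega_v(\phi)$.

*Varying one coordinate.* Fix $w$ and all the evidence except $h_w$, and write $\mathbb E_w$ for the expectation over $h_w$. Let $y^i$ be the largest maximiser of $S_{h+\varepsilon}$ subject to $x_w=i$. It does not depend on $h_w$.

There is a threshold $\tau^+$ such that $x^+=y^0$ for $h_w<\tau^+$ and $x^+=y^1$ for $h_w\ge\tau^+$. At the threshold both sequences are maximisers, so $y^0\le y^1$ and both are $\varepsilon$-optimal. Let $j^+$ be the value of $S_h^\phi(y^1)-S_h^\phi(y^0)$ there. Since $\mathbb E_w[\zeta_wx_w^+]\ge0$ and $x^+=y^0+(y^1-y^0)x^+_w$, Proposition 4 gives

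$$|j^+|\,\mathbb E_w[\zeta_wx^+_w]\le\sum_v\omega_v(\phi)\,\mathbb E_w[\zeta_wx_v^+].\tag{A.2}$$

The same argument applies to $x^-$, with a jump $j^-$ and a threshold $\tau^-\ge\tau^+$, where $x_w^-=1$ exactly when $h_w>\tau^-$. Label $w$ is indeterminate exactly when $h_w\in I_w:=[\tau^+,\tau^-]$.

Let $g_w:=(h_w-\tau^+)_+-(h_w-\tau^-)_+$. As a function of $h_w$,

$$Q^\phi=\text{const}+\phi_w\,g_w+j^+x_w^+-j^-x_w^- .$$

Multiply by $\zeta_w$, use Eq. (A.2) and its analogue for $x^-$, and take expectations. If $\phi_w=1$, we obtain

$$\mathbb E[\zeta_wg_w]\le\mathbb E[\zeta_wQ^\phi]+\sum_v\omega_v(\phi)\,\mathbb E\big[\zeta_w(x_v^++x_v^--1)\big].\tag{A.3}$$

*Summing over the labels.* Let $\Phi$ be optimal in Eq. (4). Apply Eq. (A.3) to $\phi^w_v:=\Phi_v(w)$ and sum over $w$.

The first terms add up to $\mathbb E\,Q^\psi$, where $\psi_v:=\langle\zeta,\Phi_v\rangle$. Independence gives $\mathbb E|\langle\zeta,b\rangle|\le\|b\|$ for every vector $b$. Hence

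$$\mathbb E\,Q^\psi\le\mathbb E\sum_v\omega_v(\psi)\le\sum_v\omega_v(\Phi)=q\Gamma .$$

For the second terms, fix $v$. The inequalities of Bessel and Minkowski give, respectively,

$$\sum_w\Big(\mathbb E\big[\zeta_w(x_v^++x_v^--1)\big]\Big)^2\le1,\qquad\sum_w\omega_v(\phi^w)^2\le\omega_v(\Phi)^2 .$$

By Cauchy–Schwarz, the second terms also total at most $q\Gamma$. Therefore

$$\sum_w\mathbb E[\zeta_wg_w]\le2q\Gamma .\tag{A.4}$$

*Choosing $\zeta$.* For Gaussian evidence take $\zeta_w=Z_w$. Integration by parts gives $\mathbb E[\zeta_wg_w]=\sigma p_w$, as required.

In general take $\zeta_w=\mathbb E[\operatorname{sign}(h_w-h'_w)\mid h_w]$, where $h_w'$ is an independent copy of $h_w$. Let $F$ be the distribution function of $h_w$. With the other coordinates fixed,

$$\mathbb E_w[\zeta_wg_w]=\tfrac12\,\mathbb E\,|g_w(h_w)-g_w(h'_w)|=\int_{I_w}F(1-F).$$

Let $\pi$ be the conditional probability that $h_w\in I_w$. For $0<t<1/2$ put $l:=\inf\{F\ge t\}$ and $r:=\inf\{F>1-t\}$. The interval $I_w\cap[l,r]$ has probability at least $\pi-2t$, and hence length at least $\sigma_w(\pi-\eta-2t)_+$. Moreover, $\min(F,1-F)\ge t$ on $[l,r)$. As $F(1-F)\ge\frac12\min(F,1-F)$,

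$$\int_{I_w}F(1-F)\ge\frac{\sigma_w}2\int_0^{1/2}(\pi-\eta-2t)_+\,dt=\frac{\sigma_w}8(\pi-\eta)_+^2 .$$

Since $\mathbb E\pi=p_w$, Jensen's inequality and Eq. (A.4) prove the first claim. The bound on $\operatorname{Ind}$ follows by Cauchy–Schwarz. □

**Proof of Theorem 2.** The upper bound is Theorem 1 with $\eta=0$ and $p_v\ge1/2$.

For the lower bound, write the optimality conditions of Eq. (4) at a minimiser $\Phi$. They provide subgradients $\alpha_{vu}=-\alpha_{uv}$ and $\beta_v$ of the edge and vertex terms, and multipliers $\lambda_v$, such that

$$\|\alpha_{vu}\|\le J_{uv},\qquad\|\beta_v\|\le\varepsilon_v,\qquad\beta_v+\sum_{u:\,uv\in E}\alpha_{vu}=\lambda_ve_v ,$$

where $e_v$ is a coordinate vector. Take the inner product with $\Phi_v$ and sum over $v$. A subgradient of a norm, paired with its argument, returns the norm. Hence $\sum_v\lambda_v=q\Gamma$.

Let $U$ be uniform on $[-1,1]^V$, let $T:=\sqrt{2\log(2q^3)}$, and put $h_v:=\lambda_vU_v/T$. This evidence is $(2|\lambda_v|/T,0)$-spread, with average spread at least $2\Gamma/T$.

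By Hoeffding's inequality, $|\langle b,U\rangle|>T\|b\|$ has probability at most $q^{-3}$ for each vector $b$. With probability at least $1-1/q$, this happens for none of the at most $q^2$ vectors $\alpha_{vu}$ and $\beta_v$. On that event, the inner edges of any $A\subseteq V$ cancel and

$$\Big|\sum_{v\in A}h_v\Big|\le\sum_{v\in A}\varepsilon_v+\sum_{uv\in E:\ u\in A,\ v\notin A}J_{uv}.$$

This is Eq. (3) for both $\mathbf 0$ and $\mathbf 1$, so every label is indeterminate. □

We use twice the following *splitting* of a forest with $n$ nodes. For any real $r\ge1$, at most $n/r$ nodes can be deleted so that each remaining component has at most $r$ nodes. To find them, root the trees and repeatedly delete a deepest node whose subtree has more than $r$ nodes, setting that subtree aside.

**Proof of Corollary 1.** Split $G$. Call *blocks* the remaining components and the deleted singletons, and let $\Phi_v$ be the indicator of the block of $v$. The vertex terms in Eq. (4) total at most $q\bar\varepsilon\sqrt r$.

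At most $q/r$ edges have a deleted child, and each costs at most $J\sqrt{2r}$. Every other edge between blocks joins a deleted parent to the top of a component $A$, and costs at most $J\sqrt{2|A|}$. There are at most $\Delta q/r$ such edges and their components are distinct. By Cauchy–Schwarz they cost at most $Jq\sqrt{2\Delta/r}$ in total.

Thus $\Gamma\le\bar\varepsilon\sqrt r+3J\sqrt{\Delta/r}$. Take $r=\max\{1,3J\sqrt\Delta/\bar\varepsilon\}$. □

**Proof of Corollary 2.** Let $\phi^w$, with values in $[0,1]$, attain $\kappa_w(n)$, and put $\Phi_v(w):=\phi_v^w$. Each $\Phi_v$ has at most $\Delta^n$ nonzero coordinates, so $\|\Phi_v\|\le\Delta^{n/2}$. Moreover,

$$\sum_{uv\in E}\|\Phi_u-\Phi_v\|\le\Big(|E|\sum_w\kappa_w(n)\Big)^{1/2}\le q\sqrt{\Delta\bar\kappa(n)} .$$

For the last claim, apply Theorem 1, choosing first $n$ large and then $\bar\varepsilon$ small. □

Theorems 3 and 4 use *tree-partitions* [12, 20]. The vertices of a graph with treewidth at most $k$ and degrees at most $\Delta$ can be partitioned into *bags* of size at most $b:=9(k+1)\Delta$. The bags are the nodes of a forest $\mathcal T$, and every edge lies within a bag or joins adjacent bags. After discarding its unused edges, $\mathcal T$ has degrees at most $\Delta':=b\Delta$.

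Theorem 3 also needs the following inequality.

**Proposition 5.** *Let $\xi$ be a standard normal variable and $Z$ an independent standard normal vector. Let $\tau(Z)$ take values in an interval of length $R$, and let $\mathcal E:=\{\xi>-\tau(Z)\}$. Then*

$$\|\mathbb E[1_{\mathcal E}Z]\|\le L\,\mathbb E[1_{\mathcal E}\xi],$$

*where $L$ depends only on $R$.*

*Proof.* Let $f_0$ and $F_0$ be the normal density and distribution function. Changing the signs of $\xi$ and $\tau$ leaves both sides unchanged, so we may assume $\tau\le R$.

The ratio $\varrho:=f_0/F_0$ is positive and continuous, and $\varrho(t)\sim|t|$ as $t\to-\infty$. Hence

$$L:=\sup\{\varrho(t)/\varrho(t'):\ t,t'\le R,\ |t-t'|\le R\}<\infty .$$

Write $\Pr(\mathcal E)=\mathbb EF_0(\tau)=F_0(t_*)$, with $t_*$ between $\inf\tau$ and $\sup\tau$. Among events of this probability, a half-space maximises the correlation with a given linear function. Therefore

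$$\|\mathbb E[1_{\mathcal E}Z]\|\le f_0(t_*)=\varrho(t_*)\,\mathbb EF_0(\tau)\le L\,\mathbb Ef_0(\tau)=L\,\mathbb E[1_{\mathcal E}\xi].\qquad\square$$

**Proof of Theorem 3.** Rescale so that $\sigma=1$. Rewriting a forest model in attractive form multiplies the bound on its strength by at most $\Delta$, so we may assume that the model is attractive. We may also assume that $G$ is connected. Constants denoted by $C$ depend only on $k,\Delta,\Lambda$.

Let $M(h):=\max_xS_h(x)$, and let $H(a)$ be the Hessian of $a\mapsto\mathbb EM(a+Z)$. The gradient of $M$ is almost everywhere the unique maximiser. Proposition 2, with every $\varepsilon_v$ replaced by $\varepsilon_{\max}$, gives

$$\sum_vp_v\le\int_{-\varepsilon_{\max}}^{\varepsilon_{\max}}\sum_{v,w}H_{vw}(a+t\mathbf 1)\,dt .$$

It suffices to show that $\sum_{v,w}H_{vw}(a)\le Cq$ for every $a$.

*The influence of a bag.* Fix a bag $B$. Its *branches* are the label sets of the components of $\mathcal T-B$. The *depth* of a label is the distance in $\mathcal T$ from its bag to $B$.

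Let $\mathcal E_v$ be the event that two sequences differ at $v$: the largest maximiser of $S_h$ with $B$ fixed to one, and the smallest with $B$ fixed to zero. By Eq. (A.1), any maximiser for any assignment of $B$ lies between these two. The event $\mathcal E_v$ is sure for $v\in B$, and otherwise depends only on the evidence in the branch of $v$. Put $i_v:=\Pr(\mathcal E_v)$.

Let $M^1$ and $M^0$ be the two constrained maxima, with the terms $h_vx_v$ for $v\in B$ omitted, and let $\Psi:=M^1-M^0$. This function is Lipschitz and bounded by $b\Lambda$. For $v\notin B$ we have $\partial_v\Psi=1_{\mathcal E_v}$ almost everywhere. Thus $\Psi$ is nondecreasing and $i_v=\mathbb E[\Psi Z_v]$.

*Screening.* Let $B'\ne B$ be a bag, and let $A$ be the set of labels strictly beyond $B'$ as seen from $B$. We claim that

$$\sum_{v\in A}i_v^2\le L^2\sum_{v\in B'}i_v^2 ,\tag{A.5}$$

with $L$ given by Proposition 5 for $R=2\Lambda\sqrt b$.

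Let $h'$ be arbitrary on $A$, equal to $h+2\Lambda$ on $B'$, and equal to $h$ elsewhere. Maximising over the labels in $A$ gives reduced scores $\tilde S_h$ and $\tilde S_{h'}$, which are still supermodular. The contribution of $A$ depends only on the labels in $B'$, and changes by at most $\Lambda$ when one of them flips. Hence $\tilde S_{h'}-\tilde S_h$ is nondecreasing, and

$$\tilde S_{h'}(x\vee y)+\tilde S_h(x\wedge y)\ge\tilde S_h(x)+\tilde S_{h'}(y).$$

Choosing $x$ to attain $M^1(h)$ and $y$ to attain $M^0(h')$ shows that $\Psi(h')\ge\Psi(h)$.

Now put $\xi:=|B'|^{-1/2}\sum_{v\in B'}Z_v$, and condition on the part of $Z$ orthogonal to $\xi$ and to $Z_A$. For any level $t$, the event $\{\Psi>t\}$ has the form $\{\xi>-\tau(Z_A)\}$. By the previous paragraph, either $\tau$ varies by at most $R$ or the event is trivial. Apply Proposition 5, then integrate over $t\in[-b\Lambda,b\Lambda]$ and over the conditioning. This gives

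$$\Big(\sum_{v\in A}i_v^2\Big)^{1/2}\le L\,|B'|^{-1/2}\sum_{v\in B'}i_v ,$$

and Eq. (A.5) follows by Cauchy–Schwarz.

Let $T_d$ be the sum of $i_v^2$ over the labels of depth at least $d$. Summing Eq. (A.5) over the bags of depth $d\ge1$ gives $T_{d+1}\le L^2(T_d-T_{d+1})$. Hence $T_1\le(1+L^2)b\Delta'$ and $T_{d+1}\le\theta T_d$, where $\theta:=L^2/(1+L^2)<1$.

For a union $U$ of $n$ bags, separate the labels of depth at most $d$ from the others. Then $\sum_{v\in U}i_v\le C(\Delta')^d+C\sqrt{n\theta^d}$. With $d=\lfloor\log n/(4\log\Delta')\rfloor$ we obtain

$$\sum_{v\in U}i_v\le C\,n^{1/2-\delta},\tag{A.6}$$

for some $\delta>0$ depending only on $k,\Delta,\Lambda$.

*Factorisation.* Suppose that $B$ lies on the path of $\mathcal T$ between the bags of $v$ and $w$, endpoints included. We claim that

$$H_{vw}\le b\,i_vi_w .\tag{A.7}$$

The function $M$ is piecewise linear. Its distributional Hessian is supported on the facets between the linear pieces. There it has surface density $zz^{\mathsf T}/\|z\|$, where $z$ is the jump of the maximiser.

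Three distinct vertices of the cube are affinely independent, so almost every point of a facet has exactly two maximisers. They are comparable by Eq. (A.1), so we may take $z\in\{0,1\}^V$. The support of $z$ is connected, because otherwise flipping one of its components would give a third maximiser.

If $z_v=z_w=1$, this support therefore meets $B$, and both $\mathcal E_v$ and $\mathcal E_w$ hold. Thus, as measures,

$$\partial_v\partial_wM\le1_{\mathcal E_v}1_{\mathcal E_w}\sum_{u\in B}\partial_u^2M .$$

Integrate against the Gaussian density, taking $h_u$ first in the term for $u$. The measure $\partial_u^2M$ has mass one on each line in direction $u$, and the density of $h_u$ is at most one. The two events are independent and do not involve $h_u$. This proves Eq. (A.7).

*Summation.* Delete from $\mathcal T$ a centroid, that is, a node leaving components of at most half the size. Continue recursively in each component. For a pair $v,w$, consider the last piece containing both. Its centroid lies on the path between their bags.

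By Eqs. (A.6) and (A.7), the pairs assigned to a piece with $n$ bags contribute at most $Cn^{1-2\delta}$. Pieces with $2^j\le n<2^{j+1}$ are disjoint. Hence

$$\sum_{v,w}H_{vw}\le Cq\sum_{j\ge0}2^{-2\delta j},$$

which is at most a constant times $q$. □

**Proof of Theorem 4(a).** Call $v$ *frozen* if $|h_v|>\Lambda+1$. All $\varepsilon$-optimal sequences give such a label the same value. Call a bag *closed* if all its labels are frozen. Bags are closed independently, each with probability at least some $\rho=\rho(b,\Lambda)>0$.

Split $\mathcal T$ with parameter $r$. Call a bag *exposed* if it is deleted, or if a path of non-closed bags joins it to a deleted one. A deleted bag has at most $(\Delta')^{d+1}$ bags within distance $d$, and its adjacent components contain at most $\Delta'r$ bags. The expected number of exposed bags is thus at most

$$\frac qr\Big((\Delta')^{d+1}+\Delta'r(1-\rho)^d\Big).$$

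For $d=\lfloor\log r/(2\log\Delta')\rfloor$ this is at most $Cqr^{-\delta}$, with $\delta>0$.

Let $U_v$ be the component of $v$ in the subgraph induced by $v$ and the non-frozen labels. It does not depend on $h_v$. If $v$ is not frozen and its bag is not exposed, then $|U_v|\le rb$.

Fix the neighbours of $U_v$ at their frozen values. The best scores over assignments of $U_v$ with $x_v=1$ and with $x_v=0$ differ by $h_v-\tau_v$, where $\tau_v$ does not depend on $h_v$. If $v$ is indeterminate, Eq. (3) gives $|h_v-\tau_v|\le\varepsilon|U_v|$. As in the isolation lemma [16], this occurs together with $|U_v|\le rb$ with probability at most $\varepsilon rb$.

Hence $\operatorname{Ind}\le Cr^{-\delta}+\varepsilon rb$. Take $r=\varepsilon^{-1/2}$. □

**Proof of Theorem 4(b).** Fix an integer $d\ge2^{18/\gamma}$ and let $K:=2^{18}d$.

*A chain of codes.* We use the classical packing and covering arguments of Hamming, Gilbert and Varshamov. Let $\mathcal C_0\subset\mathbb F_2^K$ be a linear code, maximal under inclusion among those of minimum distance greater than $4d$. Every word is within distance $4d$ of it, since otherwise the code could be enlarged.

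Extend it one dimension at a time, $\mathcal C_0\subset\dots\subset\mathcal C_\ell$, to a maximal linear code of minimum distance greater than $d$. Every word is within distance $d$ of $\mathcal C_\ell$.

Let $\nu(r)$ be the volume of a Hamming ball of radius $r$. Then $|\mathcal C_0|\nu(2d)\le2^K\le|\mathcal C_\ell|\nu(d)$, so

$$2^\ell\ge\frac{\nu(2d)}{\nu(d)}\ge\Big(\frac{K-2d}{2d}\Big)^d\ge2^{16d}.$$

Let $Y_1,\dots,Y_K$ be i.i.d., symmetric and continuous, with $\mathbb E|Y_i|\le2$. For $\mathcal A\subseteq\mathbb F_2^K$ put

$$t(\mathcal A):=\min_{c\in\mathcal A}\ \sum_{i:\ c_i\ne1_{\{Y_i>0\}}}|Y_i| .$$

The signs of the $Y_i$ are independent of their magnitudes, so $\mathbb E\,t(\mathcal C_0)\le8d$.

Changing the signs along a word of $\mathcal C_{j+1}\setminus\mathcal C_j$ exchanges $t_0:=t(\mathcal C_j)$ and $t_1:=t(\mathcal C_{j+1}\setminus\mathcal C_j)$. Their minimum is $t(\mathcal C_{j+1})$. Hence

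$$\mathbb E|t_0-t_1|=2\big(\mathbb E\,t(\mathcal C_j)-\mathbb E\,t(\mathcal C_{j+1})\big).$$

These $\ell\ge16d$ quantities add up to at most $16d$. Some index $j$ therefore satisfies

$$\mathbb E|t_0-t_1|\le1.\tag{A.8}$$

*The model.* The labels are the nodes of the complete $K$-ary tree of height $n$, and $h_v=Z_v$. Each internal node $u$ incurs a penalty $\lambda:=32dK^2$, except in two cases:

- $x_u=0$ and its children form a word of $\mathcal C_j$;
- $x_u=1$ and its children form a word of $\mathcal C_{j+1}\setminus\mathcal C_j$.

The index $j$ depends only on the height of $u$. The treewidth is $K$, the degrees are at most $2K$ and the strength is at most $2\lambda$. None of these depends on $n$.

Let $Y_u$ be the best score of the subtree of $u$ with $x_u=1$, minus the best with $x_u=0$. At a leaf, $Y_u=Z_u$. At an internal node,

$$Y_u=Z_u+\min(t_0,\lambda)-\min(t_1,\lambda),$$

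where $t_0$ and $t_1$ are computed from the children. Working upwards, choose $j$ at each height to satisfy Eq. (A.8). By induction, every $Y_u$ is symmetric and continuous, with $\mathbb E|Y_u|\le2$.

*A distant competitor.* Call the leaves *good*. Call an internal node good if $t_0,t_1<\lambda$ and at most one of its children is not good. By Markov's inequality and induction, a node fails to be good with probability at most

$$\frac{16d}\lambda+\frac{K^2}2K^{-4}=K^{-2}.$$

At a good node, the two optimal assignments of the subtree give the children distinct words of $\mathcal C_{j+1}$. These words differ at more than $d$ children, at least $d$ of which are good.

Let $x$ be the maximiser of $S_h$, and let $y$ be the best sequence with the opposite value at the root. If the root is good, induction shows that they differ in at least $d^n$ labels. With probability at least $1/2$, the root is good and $S_h(x)-S_h(y)=|Y_{\rm root}|\le8$.

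*Conclusion.* Let $n$ be the least integer with $\varepsilon d^n\ge16$, and let $z$ maximise the score with evidence $h_v+\varepsilon(2y_v-1)$. Compare $z$ with $y$ under this score, and use $S_h(z)\le S_h(x)$. On the above event,

$$\varepsilon\sum_v|z_v-x_v|\ \ge\ \varepsilon d^n-8\ \ge\ \varepsilon d^n/2 .$$

Both $x$ and $z$ are maximal in the box model. Since $q\le2K^n$, $d^{n-1}<16/\varepsilon$ and $2^{18}\le d^\gamma$,

$$\operatorname{Ind}\ge\frac18\Big(\frac dK\Big)^n=2^{-21}\,2^{-18(n-1)}\ge2^{-21}\Big(\frac\varepsilon{16}\Big)^\gamma\ge2^{-25}\varepsilon^\gamma.\qquad\square$$
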